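# On Learning Hidden Perceptrons with Binary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a polynomial time algorithm that finds a perceptron with binary weights hidden inside an otherwise arbitrary network. It uses only random examples from an unknown product distribution with bounded biases, and it returns a list of polynomial size that contains the exact weight vector. Only this one perceptron has to be generic: it is enough that each of its weights was flipped independently with a small constant probability. The rest of the network may have any size and depth, and need not be learnable. Its output must be monotone in the perceptron, which must have inverse polynomial *influence* and must not be nearly constant.

It follows that, after such a perturbation, *every* intersection of polynomially many binary perceptrons and *every* fully connected committee machine with $n^{1-\gamma}$ hidden units is learnable in polynomial time, to any inverse polynomial accuracy, even with classification noise. Without the perturbation, $O(n^{2/3})$ hidden units already force $\exp(n^{\Omega(1)})$ statistical queries. With $n^{1+\gamma}$ hidden units, the perturbed weights can be impossible to recover.

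## 1 Introduction

Learning a single perceptron with binary weights is NP-hard when the distribution of examples is arbitrary (Pitt and Valiant 1988). Golea and Marchand (1993) showed that it becomes easy under product distributions, because each weight is the sign of a measurable *influence*. The question they began with was broader: can *networks* with binary weights be learned under reasonable distributions?

There are positive answers for networks whose hidden units read disjoint sets of inputs (Hancock *et al.* 1994; Golea *et al.* 1996). When $k$ hidden units share their inputs, the general bounds are far from polynomial. Under the uniform distribution, error $\epsilon$ is reached in time $n^{O(k^2/\epsilon^2)}$ for any function of $k$ perceptrons (Klivans *et al.* 2004), and in time $n^{O(\ln k/\epsilon^2)}$ for their intersection (Kane 2014). Without assumptions on the distribution, the exponent is $\sqrt n\,\ln^{O(k)}n$ (Alman *et al.* 2026).

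Polynomial bounds for many hidden units are known mainly when the output is a *linear* combination of the units, and either all units are generic (Janzamin *et al.* 2015; Awasthi *et al.* 2021) or all coefficients are positive (Diakonikolas *et al.* 2026). For nonlinear upper layers, the closest work is that of Goel and Panigrahy (2019), who recover the first layer under Gaussian inputs when the thresholds are high, so that the units rarely fire. If *all* the weights are random and the activations are Lipschitz, networks of constant depth can be learned to constant accuracy (Daniely *et al.* 2023).

In this paper we show that influence remains a sufficient condition for learning when the perceptron is hidden. An adversary chooses a perceptron and a network around it, monotone in its output. Each weight of the perceptron is then flipped with probability, say, 1%, in the spirit of smoothed analysis (Spielman and Teng 2004). If the perceptron has inverse polynomial influence and is not nearly constant, we list its exact weight vector in polynomial time (theorem 1). Nothing else is assumed about the network. As far as we know, no such result was available even for uniformly random weights.

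Why should binary weights help? The higher order influences of the input variables mix the hidden vector with directions that belong to the rest of the network, so they do not form the sum of generic rank one terms that tensor decomposition needs. But a proper mixture of a perturbed binary vector and an independent vector is not binary. This fact has a short algebraic proof, which a semidefinite program can exploit. Covering all solutions by one spread-out solution of such a program is an idea of Karmalkar *et al.* (2019) and Raghavendra and Yau (2020). We combine it with the determinant criterion of Kiefer and Wolfowitz (1960), reweighting by squares (Barak *et al.* 2015), and exhaustive sampling (Arora *et al.* 1999).

We then turn to whole networks. We prove that in a perturbed two-layer network that fires when at least $r\le n^{1-\gamma}$ of its polynomially many hidden units do, every unit has enough influence unless the network is nearly constant. These networks are therefore learnable (theorem 2). The exponents of our polynomials are large, and we make no claim of practical efficiency.

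## 2 Definitions

Let $I=\{-1,+1\}$. A *binary perceptron* with weights $w\in I^n$ and threshold $\theta$ has $g(x)=+1$ (it *fires*) if $w\cdot x>\theta$, and $g(x)=-1$ otherwise. A product distribution on $I^n$ is *$c$-bounded* if each coordinate takes each value with probability at least $c$. Throughout, $0<c\le1/4$ and $C\ge1$ are constants, $n$ is large, and $\ell=\ln n$. The symbol $c'$ denotes a positive constant that may change from line to line.

The inputs $x$ and the weights $w$ are drawn from two unknown $c$-bounded product distributions. The main example for $w$ is an arbitrary vector whose signs are flipped independently with probability $\eta\in[c,1/2]$. We use $P,E$ for the examples and $P_w,E_w$ for the weights. An object is *fixed* if it does not depend on $w$. Put

$$z=x-Ex,\qquad \zeta_i=\frac{z_i}{Var(x_i)},\qquad \xi=w-E_ww,\qquad \hat w=\frac w{\sqrt n},\qquad \hat\xi=\frac{\sqrt n\,\xi}{\xi\cdot w}.$$

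Both $|z_i|$ and $\xi_iw_i=|\xi_i|$ lie in $[2c,2]$. Hence $\hat\xi\cdot\hat w=1$ and $\|\hat\xi\|=O(1)$.

For a set $S$ of indices, write $\zeta^S=\prod_{i\in S}\zeta_i$, and likewise for other vectors. The *influence* of $S$ on a label $y$ is

$$J(S)=E[y\,\zeta^S]=2^{-|S|}\sum_{v\in I^S}v^S\,E[y\mid x_S=v].\tag{1}$$

For a single variable, this is half the influence of Golea and Marchand.

An *array* is a family of numbers indexed by the sets of bounded size. Its part $X^{(m)}$ on the sets of size $m$ is viewed as a symmetric tensor that vanishes when two indices coincide. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix, array or tensor, and $\|R\|_2^2=E[R^2]$.

A quantity is *negligible* if it is $n^{-\omega(1)}$. An event holds *with high probability* (w.h.p.) if it fails with negligible $P_w$-probability. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\epsilon Y$ w.h.p. for every constant $\epsilon>0$.

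**Lemma 1**

(a) *Let $|G(x)|\le n^{O(1)}$ and $E|G|\le\alpha$, where $\alpha\ge n^{-O(1)}$. Then $E|GR|\le\ell^{O(1)}\alpha\|R\|_2$ for every polynomial $R$ of bounded degree. In particular, the array $E[G\zeta^S]$ has norm at most $\ell^{O(1)}\alpha$.*

(b) *Let $X(w)$ be a polynomially bounded vector, and let $w^i$ be $w$ with sign $i$ flipped. If $\sum_i\|X(w)-X(w^i)\|^2\prec\alpha^2$ for a fixed $\alpha\ge n^{-O(1)}$, then $\|X-E_wX\|\prec\alpha$.*

(c) *Let $X$ be a fixed tensor of bounded order that vanishes when two indices coincide. Contract $j$ of its modes with $\hat\xi$, and some others with $(d_i\hat w_i)_i$, where the $d_i$ are fixed and bounded. The result has norm $\prec n^{-j/2}\|X\|$.*

**Proof:** Hypercontractivity states that a polynomial of degree $m$ has $q$-norm at most $(q/c)^{m/2}$ times its 2-norm (O'Donnell 2014, ch. 10). With $q=\ell$, Hölder's inequality gives (a).

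For a scalar function, the centered $q$-norm is at most $O(\sqrt q)$ times the $q$-norm of the square root of the sum in (b) (Boucheron *et al.* 2005). Apply this, with large constant $q$, to $\|X-E_wX\|$, whose mean is bounded by the Efron–Stein inequality. This gives (b).

For (c), split $(d_i\hat w_i)_i$ into a fixed vector of norm $O(1)$ and $(d_i\xi_i/\sqrt n)_i$. Apart from a scalar factor $O(n^{-j/2})$, each resulting tensor consists of multilinear forms in $\xi$ with total second moment $O(\|X\|^2)$. Apply hypercontractivity to each entry. □

## 3 Finding a Hidden Perceptron

### 3.1 The Learning Model

A *host* is any fixed function $F:I^n\times I\to[-1,1]$ with $F(x,+1)\ge F(x,-1)$ for all $x$. The learner does not know $F$. It receives independent examples $(x,y)$ with $|y|\le1$ and

$$E[y\mid x]=F(x,g(x)).$$

The influence of the hidden perceptron is $Inf(g)=E[F(x,+1)-F(x,-1)]$. We assume that

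$$Inf(g)\ge n^{-C},\qquad P(g=+1)\ge n^{-C},\qquad P(g=-1)\ge n^{-C}.\tag{2}$$

The host may contain polynomially many other perceptrons that play the same role as $g$. The goal is therefore to output a list containing $w$.

### 3.2 The Learning Algorithm

The algorithm has three stages:

1. Estimating the influences of all sets of bounded size.
2. Finding all but $O(n^{0.9})$ of the weights by a convex program.
3. Correcting the remaining weights with the examples that fall near the threshold.

Write $E[y\mid x]=A(x)+B(x)1[w\cdot x>\theta]$, with $A$ and $B$ fixed and $0\le B\le2$. The algorithm multiplies the label by the indicator of a parity class $\{\prod_ix_i=\pm1\}$, trying both classes. We may thus assume that $A$ and $B$ vanish outside one class and that $E[B]\ge n^{-C}/2$. On that class, $w\cdot x$ is constant modulo 4. After moving $\theta$ by at most 2, we have there

$$t=\frac{w\cdot x-\theta}{\sqrt n}\in L,\qquad L=h\left(\mathbb Z+\tfrac12\right),\qquad h=\frac4{\sqrt n}.$$

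Let $\vartheta$ be the integer nearest to $\theta-E[w\cdot x]$, and put

$$\tau=\frac{w\cdot z-\vartheta}{\sqrt n},\qquad \tau_S=\tau-\sum_{i\in S}\hat w_iz_i .$$

The difference $\tau-t$ is a constant of size at most $n^{-1/2}$. By eq. 2 and Hoeffding's inequality, $|\vartheta|=O(\sqrt{n\ell})$, and so $P(|\tau|>\ell)$ is negligible.

There are fewer than $n$ possible values of $\vartheta$. We treat $\vartheta$ as fixed and take a union bound over these values. Statements that involve $t$ are asserted for every $\theta$ leading to the given $\vartheta$.

### 3.3 The Neighborhood of the Threshold

We first show that the host is smooth in the direction $w$. Define the kernel

$$\kappa(u)=\frac{\sin(\ell^2u)}{\pi u}\,e^{-\ell^2u^2/2}.$$

Its Fourier transform $\tilde\kappa(\omega)$ is the probability that a normal variable with mean $\omega$ and variance $\ell^2$ lies in $[-\ell^2,\ell^2]$. So $1-\tilde\kappa$ and its derivatives are negligible for $|\omega|\le\ell$, while $\tilde\kappa$ and its derivatives have negligible Gaussian tails beyond $\pi/h$.

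Call a function *oscillating* if its Fourier transform is polynomially bounded and has negligible $L^1$ norm outside $\ell\le|\omega|\le\pi/h$. For $u\in L$, define the positive functional

$$\nu_u(R)=h^{-1}E\big[BR\,1[t=u]\big].$$

**Lemma 2** *W.h.p. the following hold for all polynomials $R$ of bounded degree with polynomially bounded coefficients, including those that depend on $w$.*

(a) *If $\psi$ is oscillating, then $E[AR\,\psi(\tau)]$ and $E[BR\,\psi(\tau)]$ are negligible.*

(b) *For all $u\in L$, the difference $\nu_u(R)-E[BR\,\kappa(t-u)]$ is negligible.*

**Proof:** It suffices to treat monomials. Let $G$ be $A$ or $B$ times a monomial, and let $\chi(\omega)=E[Ge^{i\omega\hat w\cdot x}]$. For $|\omega|\le\pi/h$,

$$|E_we^{2i\omega\hat w_j}|^2=1-Var(w_j)\sin^2(2\omega/\sqrt n)\le1-c'\omega^2/n .$$

Write $|\chi|^2$ as an expectation over two independent inputs. They differ in each coordinate independently with probability at least $c$, so $E_w|\chi(\omega)|^2\le4e^{-c'\omega^2}$. By Markov's inequality, w.h.p. the integral of $|\chi|$ over $\ell\le|\omega|\le\pi/h$ is negligible.

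Fourier inversion gives (a). For (b), $h^{-1}1[t=u]$ is the integral of $e^{i\omega(t-u)}/2\pi$ over $|\omega|\le\pi/h$, while $\kappa(t-u)$ is the integral of the same function against $\tilde\kappa$. Outside the band just considered, the two weights differ negligibly. □

Next we measure how much influence lies near the threshold. Let $\bar g(x)=1$ if $E_w\tau>0$, and $\bar g(x)=0$ otherwise. Let $\Omega(u)=1/(1+e^{\ell u})$ in the first case and $\Omega(u)=1/(1+e^{-\ell u})$ in the second. Put

$$a=E_wE[B\,\Omega(\tau)],\qquad b=E[B\,\kappa(\tau)].$$

A function $\psi(u)$, which may also depend on $\bar g$, is *local* if each of $\psi,\psi',\psi'',\ldots$ is bounded by $(\ell+|u|)^{O(1)}(\Omega(u)+\text{negligible})$. Both $\Omega$ and $\kappa$ are local. A shift of $u$ by $O(1/\ell)$ changes $\Omega(u)$ by a bounded factor.

**Lemma 3** *There is an integer $C_1=C_1(c,C)$ such that $a\ge n^{-C_1}$. W.h.p. $b\ge a/8$. Simultaneously for all $R$ of bounded degree,*

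$$E|B\psi(\tau)R|\prec a\|R\|_2\qquad\text{for local }\psi,\tag{3}$$

$$\nu_u(R)=E[B\kappa(\tau)R]+O_\prec(|u|\,a\|R\|_2)\qquad\text{for }u\in L,\ |u|\le1/\ell.\tag{4}$$

**Proof:** Take a constant $K$ and an input $x$ with $|E_w\tau|\le K\sqrt\ell$. Tilt the law of $w$ by $e^{\lambda\tau}$ so that $\tau$ has mean zero. For $|\lambda|\le\sqrt n$, the tilted variance of $\tau$ lies in $[c',4]$. So this requires $|\lambda|=O(K\sqrt\ell)$, with sign opposite to that of $E_w\tau$.

By Jensen's inequality, $Z=E_we^{\lambda\tau}\ge n^{-O(K^2)}$. Since $\Omega(u)e^{-\lambda u}\le1$, we have $E_w\Omega(\tau)\le Z$. Let $\phi$ be the centered normal density with the tilted variance. The function $\kappa(u)e^{-\lambda u}$ has total variation $\ell^{O(1)}$, so the Berry–Esseen theorem gives

$$E_w\kappa(\tau)=Z\Big(\int\kappa(u)e^{-\lambda u}\phi(u)\,du+o(1)\Big)=Z(\phi(0)+o(1))\ge Z/6 .$$

The second equality is Parseval's identity, because the transform of $e^{-\lambda u}\phi(u)$ is at most $n^{O(1)}e^{-c'\omega^2}$. As $\kappa$ is local, we also get $E_w\Omega(\tau)\ge n^{-O(K^2)}$.

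By Hoeffding's inequality, for large $K$ the inputs considered carry half of $E[B]$. This gives $a\ge n^{-C_1}$. Now enlarge $K$ until the other inputs have probability at most $a/n$. This gives $E_wb\ge a/7$.

Let $Y=a+E[B\Omega(\tau)]$. Flipping $w_i$ changes $Y$ by

$$-2\hat w_iE[B\Omega'(\tau)z_i]+O(\ell^2Y/n).$$

By lemma 1(a), the squares of these changes sum to at most $\ell^{O(1)}Y^2/n$. Lemma 1(b) applied to $\ln Y$, with $E_w\ln Y\le\ln 2a$, shows that w.h.p. $Y\le3a$. The same computation with $\kappa$ in place of $\Omega$ gives $|b-E_wb|\prec a/\sqrt n$, hence $b\ge a/8$.

Eq. 3 now follows from lemma 1(a). Eq. 4 follows from lemma 2(b) and the bound $|\kappa(t-u)-\kappa(\tau)|\le\ell^{O(1)}|u|\,\Omega(\tau)$. □

### 3.4 The Influences of Sets

For arrays and tensors, write $X\approx X'$ if $\|X-X'\|\prec a/\sqrt n$. Define

$$\Psi_\psi(S)=E[B\psi(\tau)\zeta^S],\qquad\Phi_\psi(S)=E[B\psi(\tau_S)\zeta^S],$$

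$$(W_jX)(S)=\sum_{T\subseteq S,\,|T|=j}\hat w^TX(S\setminus T).$$

The operators $W_j$ have norm $O(1)$ and satisfy $W_iW_j=\binom{i+j}iW_{i+j}$. By eq. 3, $\|\Psi_\psi\|\prec a$ for local $\psi$.

We replace the step function by

$$H(u)=h\sum_{u'\in L,\ u'>0}\kappa(u-u')-\bar g .$$

By Poisson summation, the same sum taken over all of $L$ equals 1, up to an error that is negligible along with its derivatives. Use the sum over $u'>0$ when $u\le0$, and the complementary sum when $u>0$. Comparing these Riemann sums with their integrals shows that $H$ and $\sqrt n\,(H'-\kappa)$ are local.

Sum lemma 2(b) over $u>0$, and replace $H(t)$ by $H(\tau)$ using eq. 3. This gives

$$J\approx J_0+\Psi_H,\qquad J_0(S)=E[(A+B\bar g)\zeta^S].\tag{5}$$

The array $J_0$ is fixed and has norm $O(1)$, which may be far larger than $a$.

**Lemma 4** *Let $\psi$ be local, and let $\phi(u)$ be a constant power of $u$.*

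(a) $E[B\psi(\tau)\phi(\tau_S)\zeta^S]\approx\sum_jW_j\Phi_{\phi\psi^{(j)}}$.

(b) $\Phi_\psi\approx E_w\Phi_\psi$, *and both arrays have norm $\prec a$.*

(c) *If $\psi$ does not depend on $\bar g$, and $\psi$ and its derivatives are oscillating, then $\Phi_\psi\approx0$.*

**Proof:** Let $(\psi_1,\psi_2)$ be either $(\psi,\phi)$ or $(1,\psi)$. We claim that

$$E[B\psi_1(\tau)\psi_2(\tau_S)\zeta^S]\approx\sum_j(-1)^jW_j\Psi_{\psi_1\psi_2^{(j)}}.\tag{6}$$

Expand $\psi_2(\tau_S)$ around $\tau$ in the variables $-\hat w_iz_i$, $i\in S$. At a large constant order, the remainder contributes an array of norm below $a/n$. For $j\ge1$ we can write $z_i^j\zeta_i=\alpha_{ij}+\beta_{ij}\zeta_i$, with bounded coefficients and $\alpha_{i1}=1$.

A term of total degree $j$ is thus a bounded multiple of $n^{-j/2}\Psi_{\psi_1\psi_2^{(j)}}(S\setminus T)$. Here $T$ is the set of indices for which the constant $\alpha$ was chosen, so $|T|\le j$. Each set $S\setminus T$ arises from at most $n^{|T|}$ sets $S$. Hence the terms of a given type form an array of norm $\prec a\,n^{(|T|-j)/2}$. Only those with $|T|=j$ survive, and they give eq. 6.

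Eq. 6 gives the norm bounds in (b). Together with lemma 2(a), it gives (c). For (a), apply eq. 6 to both sides and use the identity

$$\sum_i(-1)^i\binom ji(\phi\psi^{(j-i)})^{(i)}=(-1)^j\phi^{(j)}\psi .$$

It remains to show that $\Phi_\psi$ is concentrated. Flipping $w_i$ changes $\Phi_\psi(S)$ only if $i\notin S$. Expand the change around $\tau$ as before. Every term contains a positive power of $z_i$, and the first power is a multiple of $\zeta_i$. So a term of degree $j$ is a bounded multiple of $n^{-j/2}\Psi_{\psi^{(j)}}(S')$, where $S'$ omits at most $j-1$ elements of $S\cup\{i\}$. The sum of squares over all pairs $(S,i)$ is therefore $\prec a^2/n$, and lemma 1(b) applies. □

Put $j_0=2C_1+1$, so that $n^{-j_0/2}\le a/\sqrt n$. For a constant $p$ and a list $q=(q_0,\ldots,q_{p+2j_0})$, where $q_j$ is a tensor of order $j$, define

$$M_pq=\frac1a\sum_jJ^{(p+j)}[q_j].\tag{7}$$

The brackets denote contraction of the last $j$ modes. Thus $M_p$ is a linear map into the tensors of order $p$. Its Euclidean norm is $O(n^{C_1})$, with an exponent that does not depend on $p$.

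The next lemma says that $M_p$ can produce $\hat w^{\otimes p}$, and that whatever else it produces, seen along $\hat\xi$, comes from a fixed matrix.

**Lemma 5**

(a) *There is a $q$ with $\|q\|\prec1$ and $\|M_pq-\hat w^{\otimes p}\|\prec n^{-1/2}$.*

(b) *Let $p>j_0$. For every $q$, the contraction of the first $p-1$ modes of $M_pq$ with $\hat\xi$ equals*

$$\alpha(q)\hat w+UTq+Zq .$$

*Here $U$ is a fixed matrix with $\|U\|\prec1$. The linear maps $\alpha$, $T$ and $Z$ have operator norms $O_\prec(1)$, $O(1)$ and $O_\prec(n^{-1/2})$.*

**Proof:** (a) Let $m=p+j_0$ and $\phi(u)=u^{m-1}$. Put $\gamma_j=E[\phi^{(j)}(\tau)]$, so that $|\gamma_j|\le\ell^{O(1)}$, and put $w'_i=Var(x_i)\hat w_i$. Define

$$(\Gamma X)(S)=\sum_{V\cap S=\emptyset}\gamma_{|V|}\,w'^V X(S\cup V).$$

For $V$ disjoint from $S$, the coefficient of $\zeta^V$ in the polynomial $\phi(\tau_S)$ is $E[\phi(\tau_S)z^V]$. By eq. 1, it equals $w'^V$ times an average of $\phi^{(|V|)}$ at points within $O(n^{-1/2})$ of $\tau$. So it is $w'^V(\gamma_{|V|}+O_\prec(n^{-1/2}))$. The Cauchy–Schwarz inequality and lemma 4(a) give

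$$\Gamma\Psi_H\approx E[BH(\tau)\phi(\tau_S)\zeta^S]\approx\sum_jW_j\Phi_{\phi H^{(j)}}.$$

Consider the sets of size $m$. By lemma 4(b), the term $j=0$ can be replaced by a fixed array $\beta$ of norm $\prec a$, and in the other terms $H^{(j)}$ can be replaced by $\kappa^{(j-1)}$.

The Fourier transform of $u^{m-1}\kappa^{(j-1)}$ is $(i\,d/d\omega)^{m-1}[(i\omega)^{j-1}\tilde\kappa]$. So for $1\le j<m$ this function is oscillating, and lemma 4(c) removes the term. For $j=m$, it differs from $(-1)^{m-1}(m-1)!\,\kappa$ by an oscillating function. With eq. 5, we obtain

$$(\Gamma J)^{(m)}\approx(\Gamma J_0)^{(m)}+\beta^{(m)}+(-1)^{m-1}(m-1)!\,b\,\hat w^{\otimes m}.$$

Contract $j_0$ modes with $\hat\xi$. By lemma 1(c), the first two terms on the right become $O_\prec(a/\sqrt n)$. The left side becomes $aM_pq$, where $q_{j_0+j}=(\gamma_j/j!)\,\hat\xi^{\otimes j_0}\otimes w'^{\otimes j}$. Since $b\ge a/8$, rescaling $q$ proves (a).

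(b) By eq. 5 and lemma 4, $J\approx J_0+\sum_jW_j\beta_j$, where the $\beta_j$ are fixed and have norm $\prec a$. In tensor form, for every constant $m$,

$$J^{(m)}\approx J_0^{(m)}+\sum_{Q\subseteq\{1,\ldots,m\}}\hat w^{\otimes Q}\otimes\beta_{|Q|}^{(m-|Q|)},$$

where $\hat w$ occupies the modes in $Q$. The entries with repeated indices that we have added have norm $\prec a/\sqrt n$.

Contract the first $p-1$ modes with $\hat\xi$. By lemma 1(c), $J_0$ becomes $O_\prec(a/\sqrt n)$, and so does every term in which $Q$ misses one of these modes. These terms and the errors define $Z$.

Among the remaining terms, those with $p\in Q$ give $\alpha(q)\hat w$. Each of the others is a fixed matrix, obtained from some $\beta_j/a$, applied to a partial contraction of a component of $q$ with $\hat w$. Put these matrices side by side to form $U$, and list the contractions to form $Tq$. □

### 3.5 Finding Most of the Weights

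Let $p=2C_1+2$, $d=(3p-2)/2$ and $p'=20d(2C_1+4)$. Consider the following system in the unknowns $v$, $q^{p}$ and $q^{p'}$, where $\hat v=v/\sqrt n$:

$$v_i^2=1,\qquad\|q^{j}\|\le n^{0.01},\qquad\|M_jq^{j}-\hat v^{\otimes j}\|\le n^{-0.49}\qquad(j=p,p').\tag{8}$$

By lemma 5(a), w.h.p. it has a solution with $v=w$. We square each inequality and turn it into an equation by adding the square of a slack variable.

Call a polynomial *certified* if it is a sum of squares modulo these equations, with all degrees bounded by a constant. Sums and products of certified polynomials are certified. For a vector $X$ of polynomials, write $X\sqsubseteq\delta$ if $\delta^2-\|X\|^2$ is certified.

The usual norm inequalities hold in this sense. If $X\sqsubseteq\delta$ and $X'\sqsubseteq\delta'$, then $X+X'\sqsubseteq\delta+\delta'$, and both $X\otimes X'$ and $X\cdot X'$ are $\sqsubseteq\delta\delta'$. A linear map multiplies the bound by its operator norm. For a scalar, $X\sqsubseteq\delta$ implies that $\delta-X$ is certified.

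Let $\pi_i=|\xi_i|/\sum_j|\xi_j|$, so that $c/n\le\pi_i\le1/(cn)$. Define the weighted overlap

$$\rho=\hat\xi\cdot\hat v=\sum_i\pi_iw_iv_i .$$

Since $1\pm w_iv_i=(1\pm w_iv_i)^2/2$, both $1+\rho$ and $1-\rho$ are certified. By the Markov–Lukács theorem, so is every polynomial in $\rho$ of bounded degree that is nonnegative on $[-1,1]$.

The binary constraint now forces $\rho$ to be near 0 or $\pm1$.

**Lemma 6** *W.h.p. the polynomial $n^{-1/10}-\rho^{2d}(1-\rho^2)$ is certified.*

**Proof:** Let $s=\rho^{p-1}$, $\alpha=\alpha(q^p)$ and $u_i=sv_i-\alpha w_i$. Let $U_i$ be row $i$ of $\sqrt n\,U$, and let $o_i=U_i\cdot Tq^p$. Lemma 5(b) and eq. 8 give $u=o+\sqrt n\,e$, with

$$e\sqsubseteq O(n^{-0.48}),\qquad\alpha\sqsubseteq n^{0.02},\qquad u_i\sqsubseteq2n^{0.02}.$$

Call $i$ *good* if $\|U_i\|\le n^{0.1}$. The good set is fixed, and it omits at most $n^{0.82}$ indices. For good $i$ we have $o_i\sqsubseteq O(n^{0.11})$.

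We bound $X_j=\sum_i\pi_iw_iu_i^j$ for $j=1$ and $j=3$.

- The indices that are not good contribute $\sqsubseteq O(n^{-0.18+0.02j})$.
- Replacing $u_i$ by $o_i$ on the good indices costs $\sqsubseteq O(n^{-0.26})$, because $u_i^3-o_i^3=\sqrt n\,e_i(u_i^2+u_io_i+o_i^2)$.
- What remains is the inner product of $(Tq^p)^{\otimes j}$ with $\sum_{\rm good}\xi_iU_i^{\otimes j}/\sum_i|\xi_i|$. The $U_i$ are fixed, so by lemma 1(b) the latter tensor has norm $\prec n^{-0.5+0.1j}$.

Hence $X_1\sqsubseteq O(n^{-0.16})$ and $X_3\sqsubseteq O(n^{-0.12})$.

On the other hand, $v_i^2=w_i^2=1$ gives

$$X_1=s\rho-\alpha,\qquad X_3=(s^3+3s\alpha^2)\rho-3s^2\alpha-\alpha^3 .$$

It follows that

$$2s^3\rho(1-\rho^2)=X_1\,(3s^2+\alpha^2-2\alpha s\rho-2s^2\rho^2)-X_3 .\tag{9}$$

The right side is $\sqsubseteq O(n^{-0.12})$, and $s^3\rho=\rho^{2d}$. □

A *pseudo-expectation* $\tilde E$ is a linear functional on the polynomials up to a given degree that has $\tilde E1=1$, is nonnegative on squares, and vanishes on multiples of the equations. We take this degree to be a constant exceeding the degrees of all the certificates used below. The pseudo-expectations then form the feasible set of a semidefinite program of polynomial size.

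**Lemma 7** *W.h.p., from $M_p$ and $M_{p'}$ one can compute in polynomial time a list that, with probability at least $1/2$, contains a $v\in I^n$ with $\|v-w\|\le n^{0.46}$.*

**Proof:** Let $\lambda=n^{-2C_1-4}$, and let $\Sigma$ be the matrix of second moments of $\hat v^{\otimes p'}$ under $\tilde E$. Choose $\tilde E$ to maximize the concave function $\ln\det(\Sigma+\lambda)$. Since $p$ and $p'$ are even, we may symmetrize $\tilde E$ under $v\to-v$.

We first show that $\tilde E$ gives some weight to $w$. Let $\Pi$ project on the left singular vectors of $M_{p'}$ with singular value at least $1/n$. It has rank $O(n^{2C_1+2})$, and eq. 8 gives $(1-\Pi)\hat v^{\otimes p'}\sqsubseteq n^{-1/3}$. The matrix $\lambda\Sigma(\Sigma+\lambda)^{-1}$ is bounded above both by $\lambda$ and by $\Sigma$, so its trace is at most $2n^{-2/3}$. The objective cannot increase in the direction of the solution $v=w$. Therefore

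$$\hat w^{\otimes p'}\cdot(\Sigma+\lambda)^{-1}\hat w^{\otimes p'}\le{\rm tr}\,\Sigma(\Sigma+\lambda)^{-1}\le2n^{-2/3}/\lambda .$$

As $\hat\xi\cdot\hat w=1$, the Cauchy–Schwarz inequality gives $1\le(\tilde E\rho^{2p'}+O(\lambda))\,2n^{-2/3}/\lambda$. Hence $\tilde E\rho^{2p'}\ge\lambda$.

Next we isolate this weight. The numbers $\tilde E\rho^{2j}$, for $j=0,d,2d,\ldots,p'$, decrease from 1 to at least $\lambda$ in $20(2C_1+4)$ steps. So $\tilde E\rho^{2(j+d)}\ge n^{-1/20}\tilde E\rho^{2j}$ at some step. Put $R_0=\rho^{j+d}(1+\rho)$. By symmetry and lemma 6,

$$\tilde E[R_0^2(1-\rho)]=\tilde E[\rho^{2(j+d)}(1-\rho^2)]\le n^{-1/10}\tilde E\rho^{2j}\le n^{-1/20}\tilde E[R_0^2].\tag{10}$$

Give the polynomials in $v$ of degree at most $p'+1$ the inner product $\tilde E[RR']$, and factor out its null space. Define symmetric contractions $X_i$ by $\langle R,X_iR'\rangle=\tilde E[v_iRR']$. By eq. 10 and $\pi_i\ge c/n$, the operator $X=\frac1n\sum_iw_iX_i$ has an eigenvalue $1-o(1)$.

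The learner does not know $X$, but it can sample it. The average of $m$ independent copies of a random symmetric contraction is within $\delta$ of its mean in operator norm, except with probability $2e^{-m\delta^2/32}$ times the dimension (Tropp 2012). Let $\delta=c/(18(2d+1))$. Draw $m=O(\ell/\delta^2)$ random indices, and try all $2^m=n^{O(1)}$ values of $w$ on them. For each trial, take a top unit eigenvector $R$ of the sampled average, and list the vector with coordinates ${\rm sgn}\,\tilde E[R^2v_i]$.

With probability at least $1/2$, the correct trial has $\langle R,XR\rangle\ge1-3\delta$, and thus $\tilde E[R^2(1-\rho)]\le3\delta/c$. Let $\chi=\rho^{2d}(1+\rho)/2$. On $[-1,1]$ we have $0\le\chi\le1$ and $1-\chi\le(2d+1)(1-\rho)$. So for every $i$,

$$\tilde E[R^2(1-w_iv_i)]\le\tilde E[R^2(1-w_iv_i)\chi]+\tfrac13 .$$

The first term on the right is nonnegative. Its average with the weights $\pi_i$ is $\tilde E[R^2(1-\rho)\chi]$, which is at most $n^{-1/10}$ by lemma 6. So it is below $1/3$ for all but $O(n^{0.9})$ indices, and at these indices the listed sign is $w_i$. □

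### 3.6 Correcting the Remaining Weights

Because the host is smooth in the direction $w$, the jump at the threshold can be located from a nearby hyperplane.

**Lemma 8** *W.h.p. the following holds for all $1\le\Delta\le n^{0.46}$ and all $v\in I^n$ with $\|v-w\|\le\Delta$. Given $v$, $\Delta$ and $\vartheta$, one can compute in polynomial time a list that, with probability at least $1/2$, contains a $v'\in I^n$ with $\|v'-w\|\le n^{-0.01}\Delta$.*

**Proof:** Put $\delta=(\Delta/\sqrt n)^{1/3}$ and $\lambda=\delta^2$. Then $n^{-1/6}\le\delta\le n^{-1/75}$ and $h/\lambda\le4\delta$. Let $K$ be a real function, independent of $n$, whose Fourier transform is smooth and supported in $1\le|\omega|\le2$. For $R$ of degree at most 2, the learner can estimate

$$L_K(R)=\frac1\lambda E\Big[yR\,K\Big(\frac{v\cdot z-\vartheta}{\lambda\sqrt n}\Big)\Big].$$

The argument of $K$ is $\tau/\lambda+e(x)$, where $e(x)=(v-w)\cdot z/(\lambda\sqrt n)$ has $\|e\|_2\le\delta$.

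The contribution of $A$ is negligible. Indeed, expand $K$ in powers of $e$ up to any constant order $m$. Each term is negligible by lemma 2(a), and the remainder is $O(\delta^m\|R\|_2/\lambda)$.

The contribution of $B$ is

$$\sum_{u\in L,\,u>0}\frac h\lambda\,\nu_u\Big(R\,K\Big(\frac{u+\tau-t}\lambda+e\Big)\Big).$$

The terms with $u>1/\ell$ are negligible since $K$ decays rapidly, and so is the event $|e|>1$. For the other terms, eq. 4 gives $\nu_u(1)\prec a$, so lemma 1(a) gives $\nu_u(|R|e^2)\prec\delta^2a\|R\|_2$. Expand to first order in $e$, and use eq. 4 to replace $\nu_u$ by $\nu=\nu_{h/2}$. We get

$$L_K(R)=c_0\,\nu(R)+c_1\,\nu(Re)+O_\prec(\delta^2a\|R\|_2).\tag{11}$$

Here $c_0=\int_0^\infty K+O(h/\lambda)$ and $c_1=-K(0)+O(h/\lambda)$ are Riemann sums that do not depend on $R$.

Take an odd $K_0$ with $\int_0^\infty K_0=1$. Take an even $K_1$ with $K_1(0)=-1$; it has $\int_0^\infty K_1=0$. Put

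$$G=L_{K_0}(zz^T),\qquad f_0=L_{K_0}(z),\qquad f_1=\lambda\sqrt n\,L_{K_1}(z).$$

By eq. 11, $G$ is within $O_\prec(\delta a)$ of $\nu(zz^T)$ in operator norm, and $f_0$ is within $O_\prec(\delta a)$ of $\nu(z)$. Moreover, for some scalar $\beta=O(1)$,

$$\|f_1-G(v-w)-\beta f_0\|\prec\delta\Delta a .\tag{12}$$

The matrix $G$ may be singular, but only in $O(\ell)$ directions. By lemma 3, $\nu(1)\ge a/10$, so the probability measure $\nu/\nu(1)$ has density $n^{O(1)}$ with respect to the input distribution. Let $\Pi$ project on $j$ eigenvectors of $\nu(zz^T)$ with eigenvalues below $c\,\nu(1)$. Under $\nu/\nu(1)$, the event $\|\Pi z\|^2\le2cj$ has probability at least $1/2$. Under the input distribution, $\|\Pi z\|^2$ has mean at least $3cj$, so by the Hanson–Wright inequality this event has probability at most $2e^{-c'j}$ (Rudelson and Vershynin 2013). Hence $j=O(\ell)$.

Let $V$ be the span of the lowest $O(\ell)$ eigenvectors of $G$, with the constant large enough that $G\ge ca/20$ on $V^\perp$. Let $G^+$ be the inverse of $G$ on $V^\perp$ and zero on $V$. By eq. 12, $w$ is within $O_\prec(\delta\Delta)$ of the affine space

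$$v-G^+f_1+V+\mathbb R\,G^+f_0,$$

whose dimension $m$ is $O(\ell)$.

We finish by volume sampling. Choose $m$ coordinates with probability proportional to the squared minor of a basis of this space, and take the point of the space that agrees with $w$ on them. Its expected squared distance from $w$ is at most $m+1$ times the least possible, and the sampling takes polynomial time (Dereziński and Warmuth 2017).

Try all $2^m$ values of $w$ on the chosen coordinates, and round each resulting point to $I^n$. Rounding at most doubles the distance to $w$. With probability at least $1/2$, the correct trial is within $O_\prec(\delta\Delta)$ of $w$, which is less than $n^{-0.01}\Delta$. □

The whole algorithm is summarized in fig. 1.

**Theorem 1** *For all $c$ and $C$ there is a polynomial time algorithm with the following property. Let the distributions of $x$ and $w$ be $c$-bounded product distributions, and let $F$ be any host. For all $w$ outside a set of probability $n^{-\omega(1)}$, and every $\theta$ for which eq. 2 holds, the algorithm outputs a list containing $w$ with probability at least $1-2^{-n}$.*

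**Proof:** Try both parity classes, all values of $\vartheta$, and all powers of 2 in $[n^{-C_1}/2,2]$ in place of $a$ in eq. 7. An error of a factor 2 in $a$ does not affect lemma 5.

For the correct choices, lemma 7 gives a vector within $n^{0.46}$ of $w$. Then 46 applications of lemma 8 give a vector of $I^n$ within distance 1 of $w$, which is $w$ itself. Each application multiplies the length of the list by a polynomial. The probability of success is a positive constant, so $O(n)$ repetitions suffice.

The means $Ex_i$, the influences and the quantities $L_K(R)$ are expectations of polynomially bounded functions, and the last two are polynomially Lipschitz in the means. Polynomially many fresh examples estimate them all to any inverse polynomial accuracy, which preserves lemma 5 and eq. 11.

Finally, we have described the numerical steps as exact. The feasible set is bounded and the certificates have polynomially bounded coefficients, so accuracy $2^{-n}$ is enough. In that case, one adds $2^{-\sqrt n}$ times the identity to the Gram matrix in lemma 7, to control the coefficients of $R$. □

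In particular, take any network with polynomially many perturbed perceptrons in its first layer, whose output is increasing or decreasing in each of them. Condition on all units but one, and run the algorithm on $y$ and on $-y$. The resulting list contains every first-layer unit that satisfies eq. 2, whatever the upper layers compute.

## 4 Learning Committee Machines

A *committee machine* $f$ is a binary perceptron applied to $k$ hidden binary perceptrons $g_1,\ldots,g_k$. Negating hidden units if necessary, we may assume that $f(x)=+1$ exactly when the number $N(x)$ of firing units is at least $r$. The cases $r=1$ and $r=k$ are unions and intersections.

The thresholds $\theta_j$ and $r$ are arbitrary and fixed. The weight vectors $w_j$ are independent, and each has its own $c$-bounded product distribution.

### 4.1 Zero Noise

Let $N_j$ count the firing units other than $g_j$, so that $Inf(g_j)=2P(N_j=r-1)$. Lemma 2 of Golea and Marchand shows that every input of a binary perceptron that is not nearly constant is influential, provided that the inputs are independent. Hidden units are strongly dependent, but the conclusion survives.

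**Lemma 9** *Let $\gamma>0$, $k\le n^C$ and $r\le n^{1-\gamma}$. There is a constant $C_2$ such that the following holds with probability at least $1-n^{-C-1}$ over the weights. If $f$ takes each value with probability at least $\epsilon=n^{-C}$, then $P(N_j=r-1)\ge n^{-C_2}$ for every $j$.*

**Proof:** We first show that, for a large constant $m$,

$$P(r\le N\le r+m)\ge n^{-O(1)}.\tag{13}$$

By the Efron–Stein inequality, the set $\partial$ of positive inputs with a negative neighbor has probability at least $c\epsilon/n$. On $\partial$ we have $r\le N<r+Y$, where $Y(x)$ counts the units with $\theta_j<w_j\cdot x\le\theta_j+2$. Let $q_j(x)$ be the $P_w$-probability of this last event.

Suppose that $x$ and $x'$ agree in at least $cn$ places and disagree in at least $cn$ places. Two independent inputs do so except with negligible probability. Write $w_j\cdot x=S+T$ and $w_j\cdot x'=S-T$, with $S$ and $T$ independent.

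Within $3\ell\sqrt n$ of their means, consecutive point probabilities of $S$, and of $T$, have ratio $\exp(O(\ell/\sqrt n))$. To see this, tilt the mean to the point in question. Then use the fact that a sum of independent bits with variance $s^2$ has point probabilities within $O(1/s^2)$ of the normal density (see Pitman 1997).

So adding $2i$ to both $S$ and $T$, for $|i|\le\sqrt n/\ell$, changes the probability of a pair $(S,T)$ by a bounded factor, outside a negligible set of pairs. This shift leaves $g_j(x')$ unchanged. If we start from $\theta_j<S+T\le\theta_j+2$, it makes $g_j(x)=+1$ exactly when $i\ge0$. Therefore, up to a negligible error,

$$P_w(g_j(x)=+1),\quad P_w(g_j(x)=g_j(x')),\quad P_w(g_j(x)\ne g_j(x'))\ \ge\ c'q_j(x)\sqrt n/\ell .\tag{14}$$

Split $I^n$ into the fixed class $\{E_wY\le n^{-1/4}\}$ and $O(\ell)$ fixed classes $\{\lambda<E_wY\le2\lambda\}$ with $\lambda\ge n^{-1/4}$. Some class $X$ has $P(\partial\cap X)\ge\epsilon/n^2$. There are two cases.

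*$X$ is the first class.* Here $P_w(Y>m)\le n^{-m/4}$. For large $m$, Markov's inequality gives $P(X\cap\{Y>m\})\le\epsilon/(2n^2)$, except with probability $n^{-C-2}$. This proves eq. 13.

*$X$ is another class.* Put $Y_0=4\lambda+\ell^2$ and $s^2=\lambda\sqrt n/\ell$. By eq. 14 and the Chernoff and Markov inequalities, w.h.p. all but a negligible part of $X$ has $Y\le Y_0$ and $N\ge c's^2$. As $N<r+Y$ on $\partial$, we get $s^2=O(r)$. Hence

$$\ell Y_0/s\le\ell^{O(1)}(n^{-\gamma/2}+n^{-1/8}).\tag{15}$$

Let $\chi(\omega)=E[1_Xe^{i\omega N}]$. Write $|\chi|^2$ with two independent inputs, and factor over the units. Eq. 14 gives $E_w|\chi(\omega)|^2\le e^{-c'\omega^2s^2}$ for $|\omega|\le\pi$, up to a negligible error. So w.h.p. the function $\phi(i)=P(X\cap\{N=i\})$ differs negligibly from its Fourier integral over $|\omega|\le\ell/s$. The derivative of order $m+1$ of that integral is at most $(\ell/s)^{m+1}$. Lagrange interpolation at $r,\ldots,r+m$ now gives

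$$\max_{r\le i\le r+Y_0}\phi(i)\le(2Y_0)^m\max_{r\le i\le r+m}\phi(i)+(\ell Y_0/s)^{m+1}+\text{negligible}.$$

The left side is at least $\epsilon/n^3$. By eq. 15, the middle term on the right is less than half of this for large $m$. This proves eq. 13.

It remains to move from eq. 13 to an exact tie. Let $X$ now be any set of inputs that does not depend on $w_l$, with $P(X)\ge n^{-O(1)}$. Apply lemma 3 to the unit $g_l$, with $B$ the indicator of $X$ within a parity class, $R=1$ and $u=-h/2$. It shows that w.h.p., if $g_l$ takes each value with probability at least $n^{-O(1)}$, then

$$P(X\cap\{g_l=-1\})\ge n^{-O(1)}.\tag{16}$$

Call a unit *stuck* if it is off with probability less than $\epsilon/k$. Fewer than $r$ units are stuck, since $P(f=-1)\ge\epsilon$. Suppose that $P(N_j=i)\ge n^{-O(1)}$ for some $i\ge r$. Then some unit $l\ne j$ that is not stuck fires on at least a fraction $1/k$ of this event. Let $X$ be the event that exactly $i-1$ units other than $j$ and $l$ fire. Eq. 16 gives $P(N_j=i-1)\ge n^{-O(1)}$.

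There are only polynomially many triples $(i,j,l)$, so w.h.p. this step is valid for all of them. Starting from eq. 13, at most $m+1$ steps reach $i=r-1$. □

**Theorem 2** *For all $c$, $C$ and $\gamma>0$ there is a polynomial time algorithm with the following property. Let $f$ be a committee machine as above, with $k\le n^C$ and $\min(r,k-r+1)\le n^{1-\gamma}$. With probability at least $1-n^{-C}$ over the weights and the run, the algorithm outputs a committee machine with binary weights whose error is at most $n^{-C}$.*

*If $f$ takes each value with probability at least $n^{-C}$, the algorithm also lists the exact weights of every hidden unit that takes each value with probability at least $n^{-C}$.*

**Proof:** We may assume $r\le n^{1-\gamma}$, since negating $f$ and all the units exchanges $r$ and $k-r+1$. Put $\epsilon=n^{-C-1}$. If $f$ takes some value with probability less than $\epsilon$, a constant is a good hypothesis.

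Otherwise, by lemma 9, every unit has inverse polynomial influence. Given the other units, the network is a host for $g_j$. By theorem 1, with a larger constant, we obtain a list containing every unit that takes each value with probability at least $\epsilon_0=n^{-3C-3}$.

Let $G(x)$ be the vector consisting of the constant 1 and the firing indicators of all listed weight vectors with all integer thresholds in $[-n-1,n]$. Consider the convex risk

$$\mathcal R(\alpha)=E\ln\big(1+e^{-f(x)\,\alpha\cdot G(x)}\big),\qquad\|\alpha\|_1\le3n^{C+1}.\tag{17}$$

Freeze each of the remaining hidden units at its likely value. Then $n(N-r+\frac12)$ takes the form $\alpha\cdot G$, and its risk is at most $e^{-n/2}+(1+3n^{C+1})k\epsilon_0\le\epsilon/10$.

Minimizing the empirical risk on a polynomial sample thus gives $\mathcal R(\alpha)\le\epsilon/5$. Hence $f\,\alpha\cdot G>1$ except with probability $\epsilon$. Round $\alpha$ to multiples of $1/\dim G$, scale it to integers, and repeat each hidden unit accordingly. This is a committee machine of polynomial size with error at most $\epsilon$. A fresh sample selects the best of this machine and the two constants. □

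### 4.2 Classification Noise

Suppose now that each label is flipped independently with an unknown probability $\sigma$.

**Corollary 1** *Theorem 2 remains true for every $\sigma\le1/2-n^{-C}$.*

**Proof:** The noise multiplies each host by $1-2\sigma$, so theorem 1 still applies. The risk in eq. 17 equals

$$E\ln\Big(2\cosh\frac{\alpha\cdot G}2\Big)-\frac{E[y\,\alpha\cdot G]}{2(1-2\sigma)} .$$

Minimize this convex function for each $\sigma$ in a sufficiently fine grid of polynomial size. The noisy error of a hypothesis is $\sigma$ plus $1-2\sigma$ times its true error, so a fresh sample again selects a good one. □

## 5 Limits of the Results

Can the perturbation be dropped? Our algorithm only estimates averages, that is, it uses statistical queries, and for such algorithms the answer is no. Let $n$ be odd and the inputs uniform. The functions $\sqrt2\sin(\pi\,w\cdot x/4)$ take the values $\pm1$. They are orthogonal for $w'\ne\pm w$, because $E\cos(\pi(w\pm w')\cdot x/4)$ contains a factor $\cos(\pi/2)$.

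On $|w\cdot x|\le n^{2/3}$, each of them is computed by a committee machine with $O(n^{2/3})$ hidden units and alternating output weights. These machines have pairwise correlations at most $\exp(-c'n^{1/3})$. A class of $d$ functions with pairwise correlations at most $d^{-3}$ needs $d^{1/3}/2$ statistical queries of tolerance $d^{-1/3}$ (Blum *et al.* 1994). So learning these machines by statistical queries costs $\exp(n^{\Omega(1)})$.

Can $r$ be much larger than $n$? Not if the hidden weights are to be recovered. Take the majority of about $n^{1+\gamma}$ perturbed copies of one perceptron $g$ with threshold zero, where $n$ is odd and the flip probability $\eta<1/2$ is constant.

On every input, each copy agrees with $g$ with probability at least $1/2+c'/\sqrt n$. Indeed, in the worst case its field is the sum of one favorably biased sign and a symmetric even variable that vanishes with probability at least $c'/\sqrt n$. So the majority agrees with $g$ except with probability $\exp(-c'n^\gamma)$. A polynomial sample is then, up to a negligible error, independent of the perturbation.

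## 6 Summary

We have shown that a perturbed binary perceptron can be listed exactly, in polynomial time, from inside any network that depends on it monotonically with inverse polynomial influence. The only information used is a random sample from a product distribution with bounded biases.

As a consequence, perturbed two-layer binary networks of polynomial width are learnable whenever the output threshold is within $n^{1-\gamma}$ of either end of its range, also with classification noise. For the recovery of the weights, $n^{1-\gamma}$ cannot be replaced by $n^{1+\gamma}$.

The exponent of the running time depends on $c$, $C$ and $\gamma$, and the hypothesis may have more hidden units than the target. We leave open the case of hosts that are not monotone, and prediction for committees whose hidden units cannot be recovered.

---

**Algorithm** *FIND-HIDDEN-PERCEPTRON*$(n,c,C)$

**Parameters:** $c$ bounds the two product distributions, and $C$ is the exponent in eq. 2.

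**Output:** a list of binary weight vectors.

**Description:** for each parity class, each integer $\vartheta$ with $|\vartheta|\le n$, and each guess for $a$, repeat the following $O(n)$ times.

1. (Estimating the influences) Estimate the means of the inputs and the influences $J(S)$. Form $M_p$ and $M_{p'}$.
2. (Spreading over the solutions) Maximize $\ln\det(\Sigma+\lambda)$ over the pseudo-expectations for eq. 8. If there is none, go to the next guess.
3. (Finding most of the weights) Draw $O(\ln n)$ indices. For each choice of signs on them, compute the eigenvector $R$ of lemma 7 and record $({\rm sgn}\,\tilde E[R^2v_i])_i$.
4. (Correcting the others) For $\Delta=n^{0.46},n^{0.45},\ldots,n^{0.01}$, replace each recorded vector by the list given by lemma 8.
5. Add the recorded vectors to the output.

Figure 1: An algorithm for finding a binary perceptron hidden in an unknown host.
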